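# Sequential Allocation of Testing Resources in Reliability Growth: When Is a Growth Model Needed?

Claude

*Autonomous unpublished manuscript*

## Abstract

A reliability growth program must divide its test budget among subsystems whose growth curves are unknown. We determine the cost of this ignorance when the allocation may react to observed failures. We assume a single resource, independent Poisson failure processes, and at least two subsystems, each made of identical parallel components. A policy has loss \(\epsilon\) if its expected reliability is always within \(\epsilon\) of what a planner who knows the curves attains with a fraction \(1-\epsilon\) of the budget. Let \(n\) denote a normalized budget.

For subsystems in series with bounded redundancy, the optimal loss has order \(n^{-1/3}\) under the AMSAA model. It has order \((\ln n/n)^{1/3}\) when the curves are only assumed convex and nonincreasing. The constants depend on neither the number of subsystems nor their costs.

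For every other fixed coherent structure, the optimal AMSAA loss remains \(n^{-1/3}\) up to logarithmic factors. However, it has order \(\ln\ln n/\ln n\) for completely monotone curves that start at no more than one failure per mission, and it is bounded away from zero for convex curves. Thus the parametric model can be dropped at logarithmic cost exactly when the subsystems are in series.

## 1 Introduction

Developmental testing exposes weaknesses of a design, and correcting them lowers its failure rate. When several subsystems compete for test time, the best allocation depends on how quickly each would improve. That information comes from the same tests that are being allocated, and time spent on the wrong subsystem cannot be recovered. In this paper, we ask how closely a planner can approach the best allocation, and whether a parametric growth model is needed to do so.

The standard model is the power law of Duane [8], which Crow [7] formulated as the nonhomogeneous Poisson process now called the AMSAA model. Other models, such as that of Goel and Okumoto [11], use different curves. Miller [16] related the removal of independent failure modes to the much larger class of completely monotone intensities.

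Coit [6] and Awad [2] allocate AMSAA test time in series systems, and Lyu et al. [14] study similar problems for software. Heydari and Sullivan [12] allow uncertain AMSAA parameters in series and series-parallel systems, and they compute the plan with the best worst-case reliability over a given uncertainty set. They propose, as future research, an allocation that is revised as failure data arrive. Procedures that re-estimate and reallocate have been suggested for software modules [13], but we are not aware of published minimax rates for this sequential problem.

The closest guarantees come from bandit theory. Bubeck et al. [4] allocate samples to maximize the number of discoveries. Seznec et al. [21] and Metelli et al. [15] maximize cumulative reward from arms that change when played, and Cella et al. [5] select one arm with a parametric loss curve. Fontaine et al. [9] learn a separable concave allocation that is chosen afresh in every round. In our problem, a single allocation is built irrevocably, and its value depends on the final state of every subsystem. Orlitsky et al. [18] and Polyanskiy and Wu [19] determine how far a species discovery curve can be extrapolated. We show that the system's structure decides whether such extrapolation can be avoided.

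We solve the single-resource sequential problem, up to constant factors, for the series-parallel systems of [12] with bounded redundancy. For these systems, replacing the AMSAA model by convexity alone increases the budget needed for loss \(\epsilon\) by a factor of order \(\ln(1/\epsilon)\). For every other fixed coherent structure, replacing it by bounded completely monotone curves increases that budget from polynomial to exponential in \(1/\epsilon\).

Section 2 defines the problem and summarizes the results. Section 3 gives policies for series-parallel systems, and Section 4 gives policies for general coherent systems. Lower bounds are proved in Section 5, and Section 6 concludes.

## 2 Background and Problem Definition

There are \(N\ge2\) independent subsystems, and time is measured in mission lengths. Subsystem \(\ell\) has an unknown *growth curve* \(u_\ell\). Its failures under test form a Poisson process with intensity \(u_\ell\), indexed by its own cumulative test time. After \(\tau_\ell\) units of testing, each of its \(M_\ell\le M\) identical parallel components has constant failure rate \(u_\ell(\tau_\ell)\). The mission reliability is therefore

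\[
R(\tau;u)=\rho\big(r_1(u_1(\tau_1)),\dots,r_N(u_N(\tau_N))\big),\qquad r_\ell(x)=1-(1-e^{-x})^{M_\ell}.
\]

Here \(\rho\) is the reliability function of a coherent structure, meaning a monotone structure in which every subsystem is relevant. The partial derivatives of \(\rho\) lie in \([0,1]\) and are positive on \((0,1)^N\) [3]. As in [12], the system is *series-parallel* if the subsystems are in series, so that \(\rho\) is the product. Two different designs in parallel do not form a series-parallel system in this terminology.

Testing subsystem \(\ell\) costs \(c_\ell>0\) per unit time. A planner who knows \(u\) and has budget \(b\) attains

\[
R^*(b;u)=\max\Big\{R(\tau;u)\ \Big|\ \sum_\ell c_\ell\tau_\ell\le b,\ \tau\ge0\Big\}.
\]

A *policy* runs finitely many test sessions with total cost at most \(b\). It chooses the subsystem and length of each session from the failure times seen so far, possibly at random. For a class \(\mathcal U\) of curves, the policy has *loss* \(\epsilon\in(0,1]\) if its final allocation \(\tau\) satisfies

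\[
\mathbb E_u R(\tau;u)\ \ge\ R^*((1-\epsilon)b;u)-\epsilon\qquad\text{for all }u\in\mathcal U^N .
\]

Let \(\Delta(\mathcal U)\) be the infimum of the attainable losses. We consider three classes.

- \(\mathcal A\) contains the AMSAA curves \(\lambda\beta\tau^{\beta-1}\) with \(\lambda>0\) and \(0<\beta\le1\).
- \(\mathcal M\) contains the completely monotone curves \(\int_{[0,\infty)}e^{-\omega\tau}\,d\nu(\omega)\), where \(\nu\ge0\) has mass at most 1. Here \(\nu\) describes the initial failure rate due to modes of rate \(\omega\), and an atom at zero represents modes that are never corrected.
- \(\mathcal C\) contains all nonnegative, nonincreasing, convex curves that are integrable near zero, with \(u(0)=u(0+)\le\infty\). It includes both \(\mathcal A\) and \(\mathcal M\).

The discount on the informed planner's budget accommodates arbitrarily steep curves in \(\mathcal C\). Suppose instead that \(\tau|u_\ell'(\tau)|\le\max\{1,u_\ell(\tau)\}\) on the feasible range, as holds in \(\mathcal A\) and \(\mathcal M\). Then \(|r_\ell'(x)|\le Me^{-x}\) gives

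\[
R^*(b;u)-R^*((1-\epsilon)b;u)\le 2NM\epsilon. \tag{1}
\]

For a fixed system and these two classes, \(\Delta\) thus has the same order as the minimax regret against \(R^*(b;u)\).

Define \(\kappa>0\) and the *normalized budget* \(n\) by

\[
\sum_{\ell=1}^N (c_\ell/\kappa)^{M_\ell/(M_\ell+1)}=1,\qquad n=b/\kappa. \tag{2}
\]

For example, \(\kappa=(\sum_\ell\sqrt{c_\ell})^2\) when there is no redundancy. Table 1 summarizes our results.

**Table 1:** Order of \(\Delta\) for sufficiently large \(n\).

| Structure | \(\mathcal A\) | \(\mathcal M\) | \(\mathcal C\) |
|---|---|---|---|
| Series-parallel | \(n^{-1/3}\) | \((\ln n/n)^{1/3}\) | \((\ln n/n)^{1/3}\) |
| Any other coherent | between \(n^{-1/3}\) and \((\ln^2n/n)^{1/3}\) | \(\ln\ln n/\ln n\) | \(1\) |

We write \(C\) for positive constants and \(\lesssim,\gtrsim\) for inequalities up to such constants. In Sections 3 and 5.1, which prove the first row, the constants and the threshold for \(n\) depend only on \(M\). In Sections 4 and 5.2, they may also depend on the structure and the costs. They never depend on the curves or the budget.

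**Remark 1.** A plan fixed before any failure is seen cannot have vanishing loss, even on \(\mathcal A\). Take two single components in series with unit costs, and suppose that the plan has \(\tau_2\le b/2\). For \(u_1\equiv1\) and \(u_2=(\tau/b)^{-1/2}\), it attains at most \(e^{-1-\sqrt2}\), whereas \(R^*(b;u)=e^{-2}\).

## 3 Solution Method for Series-Parallel Systems

We first place the subsystems on a common scale. Define

\[
x_\ell=(c_\ell/\kappa)^{1/(M_\ell+1)},\quad w_\ell=x_\ell^{M_\ell},\quad s_\ell=x_\ell\tau_\ell/n,\quad y_\ell(s)=u_\ell(ns/x_\ell)/x_\ell .
\]

Then \(x_\ell\le1\), \(\sum_\ell w_\ell=1\), and the budget constraint is \(\sum_\ell w_\ell s_\ell\le1\). In the time variable \(s\), failures have intensity \(ny_\ell(s)\). With \(H_\ell=-\ln r_\ell\) and \(h_\ell(y)=H_\ell(x_\ell y)/w_\ell\), we have

\[
\Lambda\equiv-\ln R=\sum_\ell w_\ell\,h_\ell(y_\ell(s_\ell)).
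\]

The convexity in the following lemma is the classical increasing failure rate property of identical exponential components in parallel [3]. It makes \(\Lambda\) convex in the test times, even though \(R\) need not be concave.

**Lemma 1.** Each \(h=h_\ell\) is increasing and convex with \(h(0)=0\). Moreover:

(a) \(h\le yh'\le Mh\) and \(0\le yh''\le(M-1)h'\). The same inequalities hold for \(H_\ell\).

(b) \(H_\ell(x)\le\min\{x,x^{M_\ell}\}\), and \(H_\ell(x)\ge(x/2)^{M_\ell}\) for \(x\le1\). Hence \(h(y)\le y^{M_\ell}\) and \(h(1)\ge2^{-M}\).

(c) If \(y,\tilde y\ge0\) and \(|\tilde y-y|\le\eta(1+y)\), then \(|h(\tilde y)-h(y)|\le2M\eta(1+2\eta)^{M-1}(1+h(y))\).

**Proof.** With \(q=1-e^{-x}\), differentiation gives

\[
H_\ell'(x)=M_\ell\Big/\sum_{j=0}^{M_\ell-1}q^{-j}.
\]

Thus \(d\ln H_\ell'/d\ln q\in[0,M_\ell-1]\), while \(d\ln q/d\ln x\in(0,1]\). This proves the bounds on the second derivative. Integrating \(H_\ell'\le(xH_\ell')'\le MH_\ell'\) proves the rest of (a).

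Part (b) follows from \(H_\ell'\le\min\{1,M_\ell x^{M_\ell-1}\}\) and \(H_\ell\ge q^{M_\ell}\).

For (c), let \(z=\max\{y,1\}\). Both points are at most \((1+2\eta)z\), so \(h'\le(1+2\eta)^{M-1}h'(z)\) between them. Finally, \((1+y)h'(z)\le2Mh(z)\le2M(1+h(y))\). \(\square\)

Our policies apply marginal allocation [10] to optimistic estimates of the gain from further testing. Tests are run in batches of length \(\delta\le1/8\) in the variable \(s\). An index \(I_{\ell,k}\in[0,\infty]\) is computed from the first \(k\) batches of subsystem \(\ell\). We require \(I_{\ell,0}=\infty\) and \(I_{\ell,k}<\infty\) for \(k\ge2\).

**Algorithm 1** Index allocation.

1. Set \(k_\ell\leftarrow0\) for all \(\ell\).
2. Set \(J_\ell\leftarrow\min_{0\le j\le k_\ell}I_{\ell,j}\), and select an \(\ell\) maximizing \(J_\ell\), breaking ties by label.
3. If \(\delta(w_\ell+\sum_iw_ik_i)>1\), stop.
4. Run one batch on subsystem \(\ell\), set \(k_\ell\leftarrow k_\ell+1\), and go to Line 2.

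For the analysis, let \(s^*\) be optimal for the budget \((1-4\delta)b\), and let \(\Lambda_\delta=-\ln R^*((1-4\delta)b;u)\). Put \(k_\ell^*=\lceil s_\ell^*/\delta\rceil+1\). These quantities are deterministic. We regard each Poisson process as defined for all times, whether or not it is observed.

**Lemma 2.** At termination, every \(k_\ell\ge1\) and \(\mu\equiv\max_\ell J_\ell\) is finite. Moreover:

(i) for each \(\ell\), some \(j\le k_\ell\) has \(I_{\ell,j}\le\mu\);

(ii) \(I_{\ell,j}\ge\mu\) for all \(j<k_\ell\);

(iii) \(\sum_\ell w_\ell(k_\ell^*+1)\le\sum_\ell w_\ell k_\ell\).

**Proof.** Subsystems with infinite \(J_\ell\) are served first. This uses at most a fraction \(2\delta\) of the budget, which proves the first assertion. Part (i) follows from the definition of \(\mu\). Part (ii) holds because \(\max_\ell J_\ell\) never increases during the run. For (iii), the left side is at most \((1-4\delta)/\delta+3=1/\delta-1\), and the right side exceeds \(1/\delta-1\) by Line 3. \(\square\)

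We will establish guarantees of the form

\[
\mathbb E\Lambda\le\Lambda_\delta+C\delta(1+\Lambda_\delta). \tag{3}
\]

By Jensen's inequality and \((1+x)e^{-x}\le1\), Inequality (3) gives \(\mathbb ER\ge e^{-\Lambda_\delta}-C\delta\). It therefore implies a loss of order at most \(\delta\). We also use Bernstein's inequality for a Poisson variable \(X\) with mean \(\theta\):

\[
\mathbb P(|X-\theta|\ge a)\le2\exp\big(-a^2/(2\theta+2a/3)\big). \tag{4}
\]

### 3.1 Convex Growth Curves

We omit \(\ell\) when discussing one subsystem. Let \(X_k\) count the failures in batch \(k\), and define

\[
\hat y_k=\frac{X_k}{n\delta},\qquad L_k=h\Big(\frac{(\hat y_k-\delta)_+}{1+\delta}\Big),\qquad U_k=h\Big(\frac{\hat y_k+\delta}{1-\delta}\Big).
\]

Set \(I_0=I_1=\infty\) and

\[
I_k=\min_{1\le i<k}\frac{(U_i-L_k)_+}{k-i},\qquad k\ge2. \tag{5}
\]

Bounding future gains by past increments appears in [15], and minimizing confidence bounds over windows appears in [21]. Here the rates are unbounded and \(N\) may be much larger than \(n\). We therefore charge each incorrect confidence interval separately, in place of taking a union bound.

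**Theorem 1.** Consider a series-parallel system with curves in \(\mathcal C\). If \(n\ge3\) and \(\delta=(4\ln n/n)^{1/3}\le1/8\), then Algorithm 1 with index (5) satisfies (3). Hence \(\Delta(\mathcal C)\lesssim(\ln n/n)^{1/3}\).

**Proof.** Let \(\bar y_j\) be the average of \(y\) over batch \(j\), and put \(g_j=h(\bar y_j)\). The sequence \(g_j\) is convex and nonincreasing, and

\[
h(y(j\delta))\le g_j\le h(y((j-1)\delta)). \tag{6}
\]

Let \(\xi_j=|\hat y_j-\bar y_j|/(\delta(1+\bar y_j))\). For \(z\ge1\), Inequality (4) gives

\[
\mathbb P(\xi_j\ge z)\le2\exp\big(-zn\delta^3(1+\bar y_j)/4\big)=2n^{-z(1+\bar y_j)}. \tag{7}
\]

Call batch \(j\) *bad* if \(\xi_j>1\). Otherwise, \(L_j\le g_j\le U_j\). In either case, the arguments of \(h\) in \(L_j\) and \(U_j\) are within \(2\delta(1+\xi_j)(1+\bar y_j)\) of \(\bar y_j\). Lemma 1(c) yields

\[
|U_j-g_j|+|L_j-g_j|\le C\delta(1+\xi_j)^M(1+g_j). \tag{8}
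\]

Let \(k\) be the final number of batches, and let \(Z=\sum_{j\le k}g_j\mathbf 1\{j\text{ is bad}\}\). We claim that

\[
g_k+\mu k\le g_{k^*}+\mu(k^*+1)+Z+C\delta(1+\xi_{k^*})^M(1+g_{k^*}). \tag{9}
\]

Case 1: Suppose \(k\le k^*\). If some batch \(j\le k\) is bad, then \(g_k\le g_j\le Z\), and (9) holds. Otherwise, Lemma 2(i) provides \(i<j\le k\) with \((g_i-g_j)/(j-i)\le\mu\). Convexity then gives \(g_k-g_{k^*}\le\mu(k^*-k)\).

Case 2: Suppose \(k=k^*+1\). Then (9) follows from \(g_k\le g_{k^*}\).

Case 3: Suppose \(k\ge k^*+2\). Lemma 2(ii) gives \(\mu(k-1-k^*)\le(U_{k^*}-L_{k-1})_+\). Therefore

\[
g_k+\mu(k-1-k^*)\le g_{k^*}+|U_{k^*}-g_{k^*}|+(g_{k-1}-L_{k-1})_+ .
\]

The last term is at most \(Z\) if batch \(k-1\) is bad. Otherwise, it is at most \(C\delta(1+g_{k^*})\) by (8) and monotonicity. Applying (8) to the middle term proves (9).

The event \(\{k\ge j\}\) is determined by the first \(j-1\) batches of this subsystem and by the other processes. It is therefore independent of \(X_j\). By (7) and Lemma 1(b),

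\[
g_j\,\mathbb P(j\text{ is bad})\le2(1+\bar y_j)^Me^{-\bar y_j}/n\le C/n .
\]

Thus \(\mathbb EZ_\ell\le C\,\mathbb Ek_\ell/n\), and \(\sum_\ell w_\ell\mathbb EZ_\ell\le C/(n\delta)\le C\delta\). Inequality (7) also gives \(\mathbb E(1+\xi_{k^*})^M\le C\).

Multiply (9) by \(w_\ell\) and sum over \(\ell\). Lemma 2(iii) removes the terms containing \(\mu\). By (6), \(\Lambda\le\sum_\ell w_\ell g_{\ell,k_\ell}\) and \(\sum_\ell w_\ell g_{\ell,k_\ell^*}\le\Lambda_\delta\). Taking expectations proves (3). \(\square\)

### 3.2 AMSAA Growth Curves

Under the AMSAA model, the logarithm can be removed. Write \(y(s)=y(1)s^{-\alpha}\), where \(\alpha=1-\beta\). For \(\sigma>0\), let \(a_1\) and \(a_2\) be the square roots of the averages of \(y\) over \([\sigma/4,\sigma/2]\) and \([\sigma/2,\sigma]\). Then \(a=(a_1,a_2)\) lies in the convex cone \(\Gamma=\{a:0\le a_2\le a_1\le\sqrt2a_2\}\). On \(\Gamma\setminus\{0\}\), define

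\[
\alpha(a)=2\log_2(a_1/a_2),\qquad \Psi_z(a)=\frac{a_2^2\,z^{-\alpha(a)}}{2\int_{1/2}^1v^{-\alpha(a)}\,dv},
\]

and set \(\Psi_z(0)=0\). The true vector \(a\) satisfies \(\alpha(a)=\alpha\) and \(\Psi_z(a)=y(z\sigma)\).

To estimate \(a\), divide the failure count in each of the two intervals by \(n\) times its length, and take square roots. Let \(\hat a\) be the Euclidean projection of the resulting vector onto \(\Gamma\).

**Lemma 3.** For \(p\ge1\), we have \(\mathbb E|\hat a-a|^p\le C_p(n\sigma)^{-p/2}\), where \(C_p\) depends only on \(p\). On \(\Gamma\setminus\{0\}\), for \(z\ge1\),

\[
\Psi_1\ge\frac{|a|^2}{6},\qquad \Psi_z\le|a|^2,\qquad |\nabla\alpha|\le\frac C{|a|},\qquad |\nabla\Psi_z|\le\frac{C(1+\ln z)\Psi_z}{|a|}.
\]

**Proof.** Let \(X\) be Poisson with mean \(\theta\). If \(|\sqrt X-\sqrt\theta|\ge v\), then \(|X-\theta|\ge v\max\{v,\sqrt\theta\}\). By (4), this has probability at most \(2e^{-3v^2/8}\). The moment bound follows because projection onto \(\Gamma\) cannot increase the distance to \(a\).

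For the remaining bounds, note that \(2a_2^2\le|a|^2\le3a_2^2\). The denominator of \(\Psi_z\) lies in \([1,2]\), and its logarithmic derivative in \(\alpha\) lies in \([0,\ln2]\). Differentiating \(\alpha\) and \(\ln\Psi_z\) completes the proof. \(\square\)

Let \(a^{(k)}\) and \(\hat a^{(k)}\) correspond to \(\sigma=k\delta\). Define \(F(a)=\alpha(a)\Psi_1(a)h'(\Psi_1(a))\), with \(F(0)=0\), and use the index

\[
I_k=\big(F(\hat a^{(k)})+\delta\big)/k,\qquad k\ge1. \tag{10}
\]

**Theorem 2.** Consider a series-parallel system with curves in \(\mathcal A\). If \(\delta=n^{-1/3}\le1/8\), then Algorithm 1 with index (10) satisfies (3). Hence \(\Delta(\mathcal A)\lesssim n^{-1/3}\).

**Proof.** For real \(j>0\), put \(g(j)=h(y(j\delta))\) and \(m(j)=-jg'(j)\). Then \(m(j)=F(a^{(j)})\) at integers. By Lemma 1, \(m\) is nonincreasing and \(\alpha g\le m\le\alpha Mg\).

We first bound the estimation error. Let \(D=1+\sup_{j\ge1}|\hat a^{(j)}-a^{(j)}|/\delta\), where \(j\) ranges over integers. Since \((nj\delta)^{-1/2}=\delta/\sqrt j\), Lemma 3 gives

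\[
\mathbb E(D-1)^p\le C_p\sum_{j\ge1}j^{-p/2}<\infty\qquad(p>2).
\]

Lemmas 1 and 3 give \(|\nabla F(a)|\le Ch(|a|^2)/|a|\), and this bound is nondecreasing in \(|a|\). Put \(v=\max\{1,\sqrt{y(j\delta)}\}\). On the segment between \(a^{(j)}\) and \(\hat a^{(j)}\), we have \(|a|\le4Dv\), so \(|\nabla F|\le CD^{2M-1}h(v^2)/v\). Moreover, \(h(v^2)\le\min\{v^{2M},1+g(j)\}\). With \(\gamma=1-1/(2M)\) and \(B=CD^{2M}\ge1\), it follows that

\[
|F(\hat a^{(j)})-m(j)|\le e_j\equiv\delta B(1+g(j))^\gamma\qquad\text{for all }j\ge1. \tag{11}
\]

Let \(k\) be the final number of batches. We claim that

\[
(1-\delta)g(k)+\mu k\le g(k^*)+\mu(k^*+1)+C\delta B^{8M^2}(1+g(k^*)). \tag{12}
\]

This is immediate for \(k\in\{k^*,k^*+1\}\).

Case 1: Suppose \(k<k^*\). Lemma 2(i) gives \(j\le k\) with \(F(\hat a^{(j)})+\delta\le\mu j\). Hence \(\mu k\ge\delta\) and \(m(j)\le\mu k+e_j\). We have

\[
m(k)\le m(j)\min\{1,Mg(k)/g(j)\},
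\]

and \((1+g)^\gamma/g\) decreases in \(g\). Therefore \(m(k)\le\mu k+E\), where \(E=Me_k\). For \(z\ge k\), the quantity \(m(z)/z-\mu\) is at most \(E/z\), and it is nonpositive once \(z\ge k+E/\mu\). Consequently,

\[
g(k)-g(k^*)-\mu(k^*-k)=\int_k^{k^*}\Big(\frac{m(z)}z-\mu\Big)dz\le E\ln\Big(1+\frac E{\mu k}\Big)\le E\ln\Big(1+\frac E\delta\Big).
\]

By \(\ln(1+x)\le2Mx^{1/(2M)}\) and Young's inequality, this is at most

\[
C\delta B^2(1+g(k))^{1-1/(4M^2)}\le\delta(1+g(k))+C\delta B^{8M^2},
\]

which proves (12).

Case 2: Suppose \(k\ge k^*+2\), and let \(j=k-1\). Lemma 2(ii) and (11) give \(m(j)\ge\mu j-e_j-\delta\). By convexity,

\[
g(k^*)-g(k)\ge(j-k^*)m(j)/j\ge\mu(j-k^*)-e_j-\delta .
\]

Since \(e_j+\delta\le2\delta B(1+g(k^*))\), Inequality (12) follows.

Now sum (12) with weights \(w_\ell\) and apply Lemma 2(iii). Because \(\mathbb EB^{8M^2}\le C\) and \(\sum_\ell w_\ell g_\ell(k_\ell^*)\le\Lambda_\delta\), we obtain \((1-\delta)\mathbb E\Lambda\le\Lambda_\delta+C\delta(1+\Lambda_\delta)\). This implies (3). \(\square\)

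**Remark 2.** Both policies can be tuned for highly reliable systems. Given \(0<v\le1\), set the sum in (2) equal to \(v\). Then use \(n=b/(\kappa v)\), \(w_\ell=x_\ell^{M_\ell}/v\) and \(h_\ell(y)=H_\ell(x_\ell y)/x_\ell^{M_\ell}\). The proofs apply unchanged to \(\Lambda/v\) and give \(\mathbb E\Lambda\le\Lambda_\delta+C\delta(v+\Lambda_\delta)\). This is a relative error bound whenever \(\Lambda_\delta\ge v\).

## 4 Solution Method for General Coherent Systems

We now fix a coherent system and its costs. Let \(z_\ell=c_\ell\tau_\ell/b\) be the share of the budget given to subsystem \(\ell\), and put \(v_\ell(z)=u_\ell(bz/c_\ell)\). In the time variable \(z\), failures have intensity \(n_\ell v_\ell(z)\), where \(n_\ell=b/c_\ell\) satisfies \(n\le n_\ell\le Cn\).

**Algorithm 2** Two-stage allocation, for \(\delta<1/N\).

1. Give each subsystem the share \(\delta\).
2. For each \(z\) in \(G=\{\delta,2\delta,\dots\}\cap[0,1]\), compute an estimate \(\hat v_\ell(z)\ge0\).
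3. Complete the allocation in \(G^N\), with \(\sum_\ell z_\ell\le1\), that has the largest estimated reliability.

Rounding an allocation upward to \(G^N\) costs at most a share \(N\delta\). Since \(\rho\) is monotone and 1-Lipschitz in each coordinate, Algorithm 2 satisfies

\[
\mathbb ER\ge R^*((1-N\delta)b;u)-2\sum_\ell\mathbb E\max_{z\in G}\big|r_\ell(\hat v_\ell(z))-r_\ell(v_\ell(z))\big|. \tag{13}
\]

For \(\mathcal M\), we extrapolate over a nearly logarithmic range, as in species estimation [18]. The estimator uses the approximation of monomials due to Newman and Rivlin [17], in the random-walk form presented in [20].

**Theorem 3.** For every fixed coherent system and all sufficiently large \(n\),

\[
\Delta(\mathcal A)\lesssim(\ln^2n/n)^{1/3},\qquad \Delta(\mathcal M)\lesssim\ln\ln n/\ln n .
\]

**Proof.** For \(\mathcal A\), apply Lemma 3 with \(\sigma=\delta\) and with \(n_\ell\) in place of \(n\). Set \(\hat v_\ell(z)=\Psi_{z/\delta}(\hat a)\). Writing \(\Psi=\Psi_{z/\delta}\), we have

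\[
|\nabla(r_\ell\circ\Psi)|\le C(1+\ln(1/\delta))\sqrt\Psi\,|r_\ell'(\Psi)|\le C(1+\ln(1/\delta)).
\]

The error in (13) is thus at most \(C(1+\ln(1/\delta))/\sqrt{n\delta}\). Taking \(\delta=(\ln^2n/n)^{1/3}\) proves the first bound.

For \(\mathcal M\), put \(d=\lfloor(\ln n)/4\rfloor\), \(\delta=4(\ln d)/d\) and \(\eta=\delta/(d+1)\). Let \(p_j\) be the average of \(v=v_\ell\) over \([j\eta,(j+1)\eta]\). Substituting \(\zeta=e^{-\omega\eta}\) in the representation of \(v\) gives \(p_j=\int_{[0,1]}\zeta^j\,d\pi(\zeta)\), where \(\pi\ge0\) has mass at most 1. For \(j=0,\dots,d\), the first-stage counts provide estimates with \(\mathbb E|\hat p_j-p_j|\le(n\eta)^{-1/2}\).

Every \(z\in G\) equals \(J\eta\) for an integer \(J\) with \(d<J\le2d/\delta\). Since \(\zeta^J(1-\zeta)\le1/J\) on \([0,1]\),

\[
0\le v(J\eta)-p_J\le v(J\eta)-v((J+1)\eta)\le1/d .
\]

Let \(S\) be a sum of \(J\) independent uniform signs, and let \(T_i\) be the Chebyshev polynomials. The identity \(\mathbb E\cos(S\theta)=\cos^J\theta\) gives \(\zeta^J=\mathbb ET_{|S|}(\zeta)\). Define

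\[
P_J(\zeta)=\mathbb E\big[T_{|S|}(\zeta)\mathbf 1\{|S|\le d\}\big].
\]

This polynomial has degree at most \(d\). By Hoeffding's inequality, it differs from \(\zeta^J\) on \([0,1]\) by at most \(2e^{-d^2/(2J)}\le2/d\). The recurrence \(T_{i+1}=2\zeta T_i-T_{i-1}\) shows that the absolute values of its coefficients sum to at most \(3^d\).

Form \(\hat v(J\eta)\) by replacing each \(\zeta^j\) in \(P_J\) with \(\hat p_j\) and taking the positive part. Then

\[
\mathbb E\max_{z\in G}|\hat v(z)-v(z)|\le\frac3d+\frac{3^d(d+1)}{\sqrt{n\eta}}\lesssim\frac1d,
\]

because \(3^d\le n^{0.28}\). Since \(|r_\ell'|\le M\), Inequality (13) gives a loss of order at most \(\delta\). \(\square\)

## 5 Lower Bounds

Each lower bound uses instances that call for different allocations but are hard to distinguish until too much has been spent.

**Lemma 4.** Suppose that instances 0 and 1 differ only in the curve of subsystem \(\ell\), which is \(u^0\) or \(u^1>0\), respectively. Let \(\chi=\int_0^T(u^0-u^1)^2/u^1\). For every policy, either \(\mathbb P_0(\tau_\ell>T)\ge1/2\) or \(\mathbb P_1(\tau_\ell\le T)\ge e^{-\chi}/4\).

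**Proof.** Run the policy until it stops or requests a session taking subsystem \(\ell\) beyond \(T\). This shows that \(\{\tau_\ell\le T\}\) is determined by that process on \([0,T]\), the other processes, and the policy's randomization. The Poisson likelihood ratio \(d\mathbb P_0/d\mathbb P_1\) of these data has second moment \(e^\chi\) under \(\mathbb P_1\). By the Cauchy–Schwarz inequality, \(\mathbb P_0(\tau_\ell\le T)^2\le e^\chi\,\mathbb P_1(\tau_\ell\le T)\). \(\square\)

### 5.1 Series-Parallel Systems

To obtain constants independent of \(N\) and the costs, we combine Lagrangian duality with Assouad's averaging argument [1].

**Theorem 4.** Every series-parallel system with \(N\ge2\), \(M_\ell\le M\) and \(n\ge n_0(M)\) satisfies

\[
\Delta(\mathcal A)\gtrsim n^{-1/3},\qquad \Delta(\mathcal M)\gtrsim(\ln n/n)^{1/3}.
\]

**Proof.** Use the scaling of Section 3, and label the subsystems so that \(w_1\le1/2\). Let \(z=w_1s_1\). Each subsystem \(\ell\ge2\) is either *flat*, with \(y_\ell\equiv1\), or *growing*. The remaining choices are as follows, where \(A\) is a large constant depending only on \(M\).

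| Class | \(u_1\) | Growing \(y_\ell(s)\) | \(\delta\) |
|---|---|---|---|
| \(\mathcal A\) | \(z^{-1/2}\) | \((s/\delta)^{-A\delta}\) | \((3A^2n)^{-1/3}\) |
| \(\mathcal M\) | \(e^{-z}\) | \(e^{-As}\) | \((\ln n/(4A^2n))^{1/3}\) |

Take \(n\) large enough that \(\delta\le A\delta\le1/4\). All \(2^{N-1}\) instances belong to the stated class.

Fix an instance, and let \(\Lambda^*=-\ln R^*(b;u)\). By convex duality, there is \(\mu\ge0\) such that an optimal allocation minimizes \(\Lambda+\mu(\sum_\ell w_\ell s_\ell-1)\) over \(s\ge0\), with value \(\Lambda^*\). The allocation with \(z=1/4\) and \(s_\ell=1/4\) for \(\ell\ge2\) uses at most half the budget and has \(\Lambda\le3\). Hence \(\Lambda^*\le3\) and \(\mu\le6\). The optimal share satisfies \(z\le1\), so \(\mu\) is at least \(-dH_1(u_1)/dz\) evaluated at \(z=1\). Lemma 1 then gives \(\mu\ge(2e)^{-M}\).

With \(f_\ell(s)=h_\ell(y_\ell(s))+\mu s\), every feasible allocation satisfies

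\[
\Lambda-\Lambda^*\ge\sum_{\ell\ge2}w_\ell\big(f_\ell(s_\ell)-\min f_\ell\big). \tag{14}
\]

We bound the excess \(f_\ell(s_\ell)-\min f_\ell\) in three situations.

- If subsystem \(\ell\) is flat and \(s_\ell>\delta\), the excess is at least \(\mu\delta\).
- If it is growing in \(\mathcal A\) and \(s_\ell\le\delta\), then \(f_\ell(s_\ell)\ge h_\ell(1)\). Also, \(f_\ell(2\delta)\le2^{-A\delta}h_\ell(1)+12\delta\le h_\ell(1)-\delta\) for large \(A\). The excess is at least \(\delta\).
- If it is growing in \(\mathcal M\) and \(s_\ell\le\delta\), then \(f_\ell(s_\ell)\ge h_\ell(1/2)\ge4^{-M}\). Also, \(f_\ell(A^{-1/2})\le e^{-\sqrt A}+6/\sqrt A\). The excess is at least \(4^{-M}/2\) for large \(A\).

Put \(Q=\delta\) for \(\mathcal A\) and \(Q=1\) for \(\mathcal M\). Since \(\Lambda^*\le3\), we have \(R^*(b;u)-R\gtrsim\min\{1,\Lambda-\Lambda^*\}\). Thus (14) yields

\[
R^*(b;u)-R\gtrsim\sum_{\ell\ge2}w_\ell\big(\delta\,\mathbf 1\{\ell\text{ flat},\,s_\ell>\delta\}+Q\,\mathbf 1\{\ell\text{ growing},\,s_\ell\le\delta\}\big). \tag{15}
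\]

Apply Lemma 4 to two instances differing only in subsystem \(\ell\), with instance 0 flat. In \(\mathcal A\),

\[
\chi=n\delta\int_0^1\big(v^{-A\delta}-2+v^{A\delta}\big)dv=\frac{2nA^2\delta^3}{1-A^2\delta^2}\le1. \tag{16}
\]

In \(\mathcal M\), we have \(\chi\le nA^2\delta^3=(\ln n)/4\), so \(e^{-\chi}\ge n^{-1/4}\ge\delta\) for large \(n\). In both cases,

\[
\delta\,\mathbb P_0(s_\ell>\delta)+Q\,\mathbb P_1(s_\ell\le\delta)\ge\delta/(4e).
\]

Averaging (15) over all instances shows that one of them has \(R^*(b;u)-\mathbb ER\gtrsim\delta\).

It remains to account for the budget discount without a factor of \(N\). By Lemma 1, the derivative of a term of \(\Lambda\) with respect to the logarithm of its test time has magnitude at most \(M\) times that term. The only exception is a growing subsystem in \(\mathcal M\), for which the magnitude is at most \(w_\ell MAse^{-As}\le Mw_\ell\). Consequently, for feasible \(s\) and \(0<\theta\le1\),

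\[
1+\Lambda(\theta s)\le\theta^{-M}(1+\Lambda(s)).
\]

Together with \(\Lambda^*\le3\), this gives \(R^*(b;u)-R^*((1-\epsilon)b;u)\le C\epsilon\). Every attainable loss therefore satisfies \(\epsilon\gtrsim\delta\). \(\square\)

### 5.2 Other Coherent Systems

We return to the scaling of Section 4.

**Theorem 5.** For every fixed coherent system with \(N\ge2\) and all sufficiently large \(n\), we have \(\Delta(\mathcal A)\gtrsim n^{-1/3}\).

**Proof.** Let \(v_2(z)=z^{-1/2}\) and \(v_\ell\equiv1\) for \(\ell\ge3\). Let \(v_1\) be either 1 or \((z/\delta)^{-A\delta}\), where \(\delta=(3A^2n_1)^{-1/3}\). Write \(\Phi\) for the reliability as a function of the first two failure rates. It is smooth and nonincreasing, and coherence makes both partial derivatives negative at \((1,1)\).

In the first instance, \(R^*(b;u)=\Phi(1,1)\), and \(z_1>\delta\) implies \(R\le\Phi(1,(1-\delta)^{-1/2})\le\Phi(1,1)-\delta/C\).

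In the second instance, \(z_1\le\delta\) implies \(R\le\Phi(1,1)\). For a sufficiently large constant \(A\) and large \(n\), however,

\[
R^*(b;u)\ge\Phi\big(2^{-A\delta},(1-2\delta)^{-1/2}\big)\ge\Phi(1,1)+\delta .
\]

As in (16), \(\chi\le1\). Lemma 4 and (1) complete the proof. \(\square\)

Suppose now that the subsystems are not in series. Some minimal cut set then contains two subsystems, which we label 1 and 2. We show that these can compete for the entire budget, so that a good policy must predict which of them would finish ahead.

**Lemma 5.** For such a system, there is \(a_0\in(0,1/2]\) with the following property. Let \(p^+,p^-:[0,\infty)\to[0,a_0]\) be nonincreasing and \(a_0\)-Lipschitz, with \(p^+(0)=p^-(0)\). Suppose that, for some \(\delta>0\),

\[
p^+(1)-p^-(1)\ge\delta,\qquad n_1\int_0^\delta(p^+-p^-)^2\,dz\le1 .
\]

If \(\mathcal U\in\{\mathcal M,\mathcal C\}\) contains both curves \(v_1^\pm(z)=\tfrac12e^{-z}+p^\pm(z)\), then \(\Delta(\mathcal U)\gtrsim\delta\).

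**Proof.** Set \(v_\ell\equiv0\) outside the cut set, and \(v_\ell\equiv1\) for its members other than 1 and 2. Let \(v_2(z)=e^{-\theta z}\), with \(\theta>0\) chosen below. By minimality, the system fails exactly when every member of the cut set fails. Put \(\psi_\ell(x)=M_\ell\ln(1-e^{-x})\) and

\[
f^\pm(z)=\psi_1(v_1^\pm(z))+\psi_2(e^{-\theta(1-z)}).
\]

For a constant \(K>0\), we have \(1-R\ge Ke^{f^\pm(z_1)}\), with equality when \(z_1+z_2=1\).

The two functions have a common value \(f(0)\) at zero. The difference \(\psi_2(1)-\psi_2(e^{-\theta})\) increases continuously from 0 to \(\infty\) with \(\theta\). There is therefore a unique \(\theta>0\) with \(f^+(1)+f^-(1)=2f(0)\). Since \(\psi_1'\ge1/2\) on \((0,1]\), this choice gives

\[
f^+(1)-f(0)=f(0)-f^-(1)\ge\delta/4. \tag{17}
\]

Let \(f^0\) and \(\theta_0\) result from the same construction with \(p^\pm=0\). For \(x_0,\theta>0\), the derivative of \(z\mapsto\psi_\ell(x_0e^{-\theta z})\) is \(-\theta M_\ell x/(e^x-1)\), evaluated at \(x=x_0e^{-\theta z}\). This derivative strictly decreases in \(z\). Hence \(f^0\) is strictly concave and has equal endpoint values. With \(\phi=f^0(1/2)-f^0(0)>0\),

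\[
f^0(z)-f^0(0)\ge2\phi\min\{z,1-z\}.
\]

As \(a_0\to0\), we have \(\theta\to\theta_0\), and \(f^\pm-f^0\) tends to zero in Lipschitz norm on \([0,1]\), uniformly over the allowed \(p^\pm\). Fix \(a_0\) so that its supremum and Lipschitz constant are at most \(\phi\). Then

\[
f^\pm(z)\ge f(0)+\phi z\ \text{ on }[0,\tfrac12],\qquad f^\pm(z)\ge f^\pm(1)\ \text{ on }[\tfrac12,1]. \tag{18}
\]

Note that \(\delta\le a_0\le1/2\). In instance \(+\), Inequalities (17) and (18) show that \(z_1>\delta\) implies \(f^+(z_1)-f(0)\gtrsim\delta\). In instance \(-\), they show that \(z_1\le\delta\) implies \(f^-(z_1)-f^-(1)\ge\delta/4\). Since \(f^\pm\) are uniformly bounded, each event entails \(R^*(b;u)-R\gtrsim\delta\).

Finally, \(v_1^-\ge1/(2e)\) on \([0,1]\), so \(\chi\le2e\). By Lemma 4, one of the two events has probability bounded away from zero in its instance. All the curves satisfy the hypothesis of (1), and the result follows. \(\square\)

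For \(\mathcal M\), we need two populations of failure modes whose curves nearly coincide at first and then separate. Analytic-function constructions serve a similar purpose in estimation [19]. Here the perturbations must also have small slopes. Otherwise, early testing could be worthwhile in both instances, and the information would be free.

**Theorem 6.** For every fixed coherent system whose subsystems are not in series, and all sufficiently large \(n\),

\[
\Delta(\mathcal M)\gtrsim\ln\ln n/\ln n,\qquad \Delta(\mathcal C)\gtrsim1 .
\]

**Proof.** For \(\mathcal C\), apply Lemma 5 with \(p^-=a_0(1-z)_+\), \(p^+=a_0\max\{1-z,1/2\}\) and \(\delta=a_0/2\).

For \(\mathcal M\), let \(d=\lceil\log_4n_1\rceil\), \(\delta=(\ln d)/(8d)\) and \(W(z)=z/(z+\delta)\). The Laguerre polynomials \(\mathcal L_j\) are orthonormal for the weight \(e^{-x}\) on \([0,\infty)\), and they satisfy \(\int_0^\infty e^{-sx}\mathcal L_j(x)\,dx=(s-1)^j/s^{j+1}\). At \(s=1+z/\delta\), this integral equals \(W^j(1-W)\). Summing over \(j<d\) gives

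\[
W(z)^d=1-\int_0^\infty e^{-zx/\delta}e^{-x}\sum_{j=0}^{d-1}\mathcal L_j(x)\,dx .
\]

By orthonormality and the Cauchy–Schwarz inequality, \(W^d\) is thus the Laplace transform of a signed measure with total variation at most \(1+\sqrt d\). Write this measure as \(\nu^--\nu^+\), where \(\nu^\pm\ge0\) each have mass at most \(1+\sqrt d\). Define

\[
p^\pm(z)=a_0-\frac{a_0}{1+\sqrt d}\int\frac{1-e^{-(\omega+1)z}}{\omega+1}\,d\nu^\pm(\omega).
\]

Each \(p^\pm\) is \(a_0\)-Lipschitz. Each is also the Laplace transform of a nonnegative measure of mass \(a_0\), since its constant term is nonnegative. Hence \(v_1^\pm\in\mathcal M\). Their difference is

\[
p^+(z)-p^-(z)=\frac{a_0}{1+\sqrt d}\int_0^ze^{-x}W(x)^d\,dx .
\]

On \([0,\delta]\), we have \(W\le1/2\), so \(n_1\int_0^\delta(p^+-p^-)^2\le n_14^{-d}\le1\). On \([1/2,1]\), we have \(W^d\ge e^{-2d\delta}=d^{-1/4}\). Therefore \(p^+(1)-p^-(1)\gtrsim d^{-3/4}\), which exceeds \(\delta\) for large \(d\). Lemma 5 gives \(\Delta(\mathcal M)\gtrsim(\ln d)/d\), as required. \(\square\)

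**Corollary 1.** Fix a coherent system with \(N\ge2\). As \(\epsilon\to0\), the normalized budget needed for loss \(\epsilon\) behaves as follows.

(a) If the system is series-parallel, it is \(\Theta(\epsilon^{-3})\) on \(\mathcal A\), and \(\Theta(\epsilon^{-3}\ln(1/\epsilon))\) on both \(\mathcal M\) and \(\mathcal C\).

(b) Otherwise, it is \(\Omega(\epsilon^{-3})\) and \(O(\epsilon^{-3}\ln^2(1/\epsilon))\) on \(\mathcal A\), and \(\exp(\Theta(\epsilon^{-1}\ln(1/\epsilon)))\) on \(\mathcal M\). No budget suffices on \(\mathcal C\).

**Proof.** Theorems 1–6 and \(\mathcal M\subset\mathcal C\) establish Table 1. To invert its rates, it suffices that \(\Delta\) be nonincreasing in \(b\). Given a budget \(\theta b\) with \(\theta>1\), divide all test times by \(\theta\) and retain each failure with probability \(1/\theta\). This simulates the problem with budget \(b\) and curves \(u_\ell(\theta\,\cdot)\), which belong to the same class. \(\square\)

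## 6 Conclusion

We have studied the cost of learning growth curves while spending a single test budget. When the subsystems are in series, a simple index policy approaches the informed optimum for all convex nonincreasing curves. In the worst case, knowing the AMSAA form saves only a logarithmic factor in budget. When different designs share a minimal cut set, the planner can be forced to commit before the curves separate. A correct AMSAA model then makes the difference between a polynomial and an exponential budget.

These are worst-case results. In particular, Theorem 6 uses components of moderate reliability, and better guarantees may hold when all components are highly reliable. A factor \((\ln n)^{2/3}\) remains between our AMSAA bounds for general structures, and we make no claim that the optimization step of Algorithm 2 is efficient. Future research may address these points, along with multiple resources and delayed corrective actions.
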